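# Greedy Feature Balancing for Max-$k$-Cut beyond Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** When edge weights are inner products of node features, Max-$k$-Cut amounts to minimizing the sum $\Phi$ of the squared norms of the $k$ part sums. Bhardwaj, Gogoi and Narayanan showed that, for non-negative scalar features, the norm-sorted greedy algorithm misses the optimal cut by at most $\Phi^{\mathrm{ALG}}/50$. They asked for an extension to higher rank. We determine how strong such an extension can be. For $r,k\ge2$ and features in $\mathbb R^r$ with non-negative pairwise inner products, the worst-case ratio of the algorithm for $\Phi$ is $2-\Theta(1/\min\{r,k\})$. The best certificate constant is therefore $1/4-\Theta(1/\min\{r,k\})$. The upper bound, $2-1/\min\{k,r+3\}$, holds for every processing order. The lower bound holds for every tie-breaking rule. It comes from instances of dimension $O(k)$ on which the ratio is $2-O(1/k)$; their weights are non-negative, though their features have coordinates of both signs. For $r=2$ and even $k$, the best certificate constant lies between $0.16$ and $2/9$.

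## 1. Introduction

The *Max-$k$-Cut* problem asks for a partition of a weighted graph into at most $k$ parts that maximizes the weight between different parts. In the node-feature model of Bhardwaj, Gogoi and Narayanan [1], vertex $i$ carries a vector $f_i\in\mathbb R^r$ and $w_{ij}=\langle f_i,f_j\rangle$. If $s_1,\dots,s_k$ are the feature sums of the parts, maximizing the cut is the same as minimizing $\Phi=\sum_\ell\|s_\ell\|^2$.

For non-negative weights, [1] proposes to sort the features by decreasing norm and to add each one to a part whose sum has the least inner product with it. For $r=1$ this is the longest-processing-time rule. The bound $\Phi^{\mathrm{ALG}}\le\frac{25}{24}\Phi^*$ of Chandra and Wong [2] then gives the *a posteriori* certificate $\mathrm{OPT}-\mathrm{ALG}\le\Phi^{\mathrm{ALG}}/50$. Extending this certificate to $r\ge2$ is left open in [1].

The assignment rule has been studied under several other measures. For scalars in arbitrary order, its ratio for $\Phi$ is at most $4/3$, and this is tight [3]. Aru, Narayanan, Scott and Venkatesan [4] bound its discrepancy on random vectors, and Czerwiński et al. [5] bound its discrepancy on vectors from a fixed finite set. These discrepancy bounds do not compare the output with an optimal partition. For that comparison, the classical averaging argument for greedy Max-$k$-Cut [6] readily gives the ratio $2-1/k$. We know of no earlier bound for $r\ge2$ that improves on this by using the dimension.

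### 1.1 Our Contributions

Let $\alpha(r,k)$ be the worst-case value of $\Phi^{\mathrm{ALG}}/\Phi^*$ over features in $\mathbb R^r$ with non-negative weights. We prove that, for an absolute constant $C$ and all $r,k\ge2$,
$$
2-\frac{C}{\min\{r,k\}}\ \le\ \alpha(r,k)\ \le\ 2-\frac1{\min\{k,r+3\}} .
$$

Section 3 proves the upper bound, which gives a certificate in every dimension. The certificate also bounds the gap to the Frieze–Jerrum relaxation.

Section 4 shows how little room is left. Three planar vectors already rule out the constant $1/50$, and a complete multipartite graph attains $2-1/k$ in dimension $k^2-k+1$. The latter example only gives $\sup_k\alpha(r,k)\ge2-O(r^{-1/2})$. Our main construction lowers the dimension from quadratic to linear in $k$, at a cost of $O(1/k)$ in the ratio, and so matches the order of the upper bound. We have not tried to optimize $C$, which is large.

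## 2. Preliminaries and Notation

### 2.1 The greedy algorithm and the Frieze–Jerrum relaxation

An *instance* is a list $f_1,\dots,f_n\in\mathbb R^r$, not all zero, with $w_{ij}=\langle f_i,f_j\rangle\ge0$. Put $t=\sum_if_i$ and $W=\sum_{i<j}w_{ij}$. As observed in [1], a partition has cut value $\frac12(\|t\|^2-\Phi)$. The minimum $\Phi^*$ of $\Phi$ is at least $\|t\|^2/k$. Equality holds exactly when some partition is *perfectly balanced*, meaning that all its part sums are equal.

The *affinity* of $f$ with part $\ell$ is $\langle f,s_\ell\rangle$, where $s_\ell$ is the current sum of that part. The *greedy rule* starts with $k$ empty parts and adds each vector to a part of minimum affinity. A *run* applies this rule in some order of non-increasing norm, with ties resolved arbitrarily. This is Algorithm 1 of [1]. We write $\mathrm{ALG}$ and $\Phi^{\mathrm{ALG}}$ for the cut value and the $\Phi$-value of the output, and $\mathrm{OPT}$ for the optimal cut value.

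Let $J$ be the all-ones matrix. Under the substitution $Y=((k-1)X+J)/k$, the Frieze–Jerrum relaxation [7] reads
$$
z_{\mathrm{SDP}}=\max\Big\{W-\sum_{i<j}w_{ij}Y_{ij}\ :\ Y_{ii}=1,\ Y_{ij}\ge0,\ Y\succeq J/k\Big\}.
$$
In particular, $\mathrm{OPT}\le z_{\mathrm{SDP}}\le W$.

### 2.2 Notations and Definitions

We write $[m]=\{1,\dots,m\}$, and $[P]$ for the indicator of a statement $P$. The all-ones vector is $\mathbf 1$. In $\mathbb R^m$, the centered basis vectors are $\hat e_a=e_a-\mathbf 1/m$. Thus $\sum_a\hat e_a=0$ and
$$\langle\hat e_a,\hat e_b\rangle=\langle \hat e_a,e_b\rangle=[a=b]-1/m.$$

**Definition 1.** The ratio $\alpha(r,k)$ is the supremum of $\Phi^{\mathrm{ALG}}/\Phi^*$ over all instances in $\mathbb R^r$ and all runs with $k$ parts. The *certificate constant* $\kappa(r,k)$ is the least $\kappa$ such that $\mathrm{OPT}-\mathrm{ALG}\le\kappa\,\Phi^{\mathrm{ALG}}$ for all these runs.

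Since $\mathrm{OPT}-\mathrm{ALG}=\frac12(\Phi^{\mathrm{ALG}}-\Phi^*)$, we have
$$
\kappa=\frac{\alpha-1}{2\alpha}=\frac14-\frac{2-\alpha}{4\alpha}.\tag{1}
$$

## 3. A Certificate in Every Dimension

Let $Q_\ell$ be the sum of the squared norms of the vectors in part $\ell$. Any two parts of a greedy partition form a greedy bipartition [5], so the standard bound for greedy signing [8] gives $\|s_\ell-s_{\ell'}\|^2\le Q_\ell+Q_{\ell'}$. If all $Q_\ell$ were equal, Jung's theorem [9] would turn this diameter bound into a gain of order $1/r$.

We use a spectral form of this idea, and we charge unequal $Q_\ell$ to the optimum through the following lemma. As in the feature-dominance argument of [1], the lemma replaces the features by smaller ones.

**Lemma 2.** For every instance and all $\theta_1,\dots,\theta_n\in[0,1]$,
$$
2(W-z_{\mathrm{SDP}})\ \ge\ \frac1k\Big\|\sum_i\theta_if_i\Big\|^2-\sum_i\theta_i^2\|f_i\|^2 .
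$$

*Proof.* Let $Y$ be optimal, and let $G$ be the Gram matrix of the vectors $\theta_if_i$. For $i\ne j$ we have $w_{ij}\ge G_{ij}$ and $Y_{ij}\ge0$. Since $G\succeq0$ and $Y\succeq J/k$,
$$
\sum_{i\ne j}w_{ij}Y_{ij}\ \ge\ \operatorname{tr}(GY)-\operatorname{tr}G\ \ge\ \operatorname{tr}(GJ)/k-\operatorname{tr}G.\qquad\square
$$

**Theorem 3.** Let $r,k\ge2$ and $\mu=\min\{k,r+3\}$. On every instance in $\mathbb R^r$, processed in any order, the greedy rule satisfies
$$
z_{\mathrm{SDP}}-\mathrm{ALG}\ \le\ \Big(1-\frac1\mu\Big)\frac{\|t\|^2}{2k}.\tag{2}
$$
Consequently, $\alpha(r,k)\le2-1/\mu$ and $\kappa(r,k)\le(\mu-1)/(4\mu-2)$.

*Proof.* The consequences follow from (1), (2) and $\|t\|^2/k\le\Phi^*$.

To prove (2), let $I_\ell$ be the final weight inside part $\ell$, and let $I=\sum_\ell I_\ell=W-\mathrm{ALG}$. If some $Q_\ell$ is zero, then every vector was placed at affinity zero, so $\mathrm{ALG}=W$. Assume therefore that all $Q_\ell>0$. Scale the features so that $\|t\|=k$, and write $\mathbb E$ for the average over $\ell\in[k]$.

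Define a symmetric matrix by
$$
B_{\ell\ell'}=\langle s_\ell,s_{\ell'}\rangle-I_\ell-I_{\ell'} .
$$
Its diagonal entries are $Q_\ell$. Its other entries are non-negative. To see this, count each edge between parts $\ell$ and $\ell'$ when its later endpoint arrives. That endpoint has at least as much affinity with the other part as with its own.

Let $R_\ell>0$ be the row sums of $B$, and put
$$
\beta=\frac1{k^2}\sum_\ell R_\ell=1-\frac{2I}k,\qquad \delta=\frac2k\,(W-z_{\mathrm{SDP}})\ge0 .
$$
Then $z_{\mathrm{SDP}}-\mathrm{ALG}=\frac k2(1-\beta-\delta)$, so we must show that $\beta+\delta\ge1/\mu$. Lemma 2, with $\theta$ constant on each part, gives
$$
\delta\ \ge\ \|\mathbb E\,\theta_\ell s_\ell\|^2-\mathbb E\,\theta_\ell^2Q_\ell\qquad(\theta\in[0,1]^k).\tag{3}
$$
Taking $\theta=\mathbf 1$ yields $\delta\ge\max\{0,1-\mathbb EQ_\ell\}\ge(1-\mathbb EQ_\ell)/k$. Also $\beta\ge\mathbb EQ_\ell/k$. Hence $\beta+\delta\ge1/k$.

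It remains to prove $\beta+\delta\ge1/(r+3)$, and we may assume $\beta\le1/4$.

*Step 1: using the dimension.* Let $\Delta=\operatorname{diag}(R_\ell)$. The matrix $\Delta-B$ is a graph Laplacian, so $B\preceq\Delta$. Moreover,
$$
\psi^\top B\psi=\Big\|\sum_\ell\psi_\ell s_\ell\Big\|^2\qquad\text{whenever }\sum_\ell\psi_\ell=0 .\tag{4}
$$
The quadratic form of $B$ thus vanishes on a subspace of codimension at most $r+1$. Hence $\Delta^{-1/2}B\Delta^{-1/2}$ has at most $r+1$ positive eigenvalues, each at most $1$. Taking its trace gives
$$\sum_\ell Q_\ell/R_\ell\le r+1.$$

Put $b_\ell=\langle s_\ell,t/k\rangle\ge0$, so that $\mathbb Eb_\ell=1$. Choose $c$ so that the numbers $\psi_\ell=(b_\ell-c)/R_\ell$ sum to zero, and let
$$
\sigma=\sum_\ell\frac{(b_\ell-c)^2}{R_\ell}=\Big\langle\frac tk,\sum_\ell\psi_\ell s_\ell\Big\rangle .
$$
By (4), $\sigma^2\le\psi^\top B\psi\le\psi^\top\Delta\psi=\sigma$. Thus $\sigma\le1$.

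Set $\lambda_\ell=\sqrt{Q_\ell+(b_\ell-c)^2}$ and $d=1-\mathbb E\lambda_\ell$. The Cauchy–Schwarz inequality gives
$$
(1-c)^2\le\sigma\beta\le\frac14,\qquad (1-d)^2\le\beta\sum_\ell\frac{\lambda_\ell^2}{R_\ell}\le(r+2)\beta .\tag{5}
$$
In particular, $c\ge1/2$. If $d\le0$, then (5) finishes the proof, so assume $d>0$.

*Step 2: charging $d$ to the optimum.* Take $\theta_\ell=\min\{1,\,c/(2\sqrt{Q_\ell})\}$. We claim that
$$
2\theta_\ell b_\ell\ \ge\ b_\ell+c-\lambda_\ell.\tag{6}
$$
Drop the index and write $v=\sqrt Q$. If $\theta=1$, the claim follows from $\lambda\ge c-b$. Otherwise it reads
$$\lambda\ge v+(v-b)(c-v)/v.$$
This follows from $\lambda\ge v$ unless $v$ lies strictly between $b$ and $c$. In that case put $x=v-\min\{b,c\}\le v$ and $y=\max\{b,c\}-v$. Then
$$
(v+xy/v)^2\le v^2+2xy+y^2\le v^2+(x+y)^2=\lambda^2,
$$
which proves (6).

Averaging (6) gives $\|\mathbb E\theta_\ell s_\ell\|\ge\mathbb E\theta_\ell b_\ell\ge(c+d)/2$. Since $\theta_\ell^2Q_\ell\le c^2/4$, inequality (3) yields $\delta\ge cd/2+d^2/4\ge(d+d^2)/4$. Together with (5),
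$$
\beta+\delta\ \ge\ F(d):=\frac{(1-d)^2}{r+2}+\frac{d+d^2}4 .
$$
For $0<d\le1/3$, we have $F(d)\ge(1-d)^2/(r+2)+d^2\ge1/(r+3)$ by Cauchy–Schwarz. For $d\ge1/3$, we have $F'(d)\ge-\frac13+\frac5{12}>0$, because $r\ge2$. Thus $F(d)\ge1/(r+3)$ for all $d>0$. $\square$

## 4. Lower Bounds for Greedy Feature Balancing

We begin with two elementary examples.

**Proposition 4.**

(a) For even $k$, we have $\alpha(2,k)\ge1+\sqrt2/3$, and hence $0.16<\kappa(2,k)\le2/9$.

(b) For $r\ge k^2-k+1$, we have $\alpha(r,k)=2-1/k$.

*Proof.* The upper bounds come from Theorem 3. Let $\varepsilon>0$ tend to zero.

(a) Take $k/2$ copies of each of
$$(1+2\varepsilon,0),\qquad(1+\varepsilon)(\sin\varepsilon,\cos\varepsilon),\qquad(1,1)/\sqrt2.$$
Every run puts the first $k$ vectors in distinct parts, and it puts the last $k/2$ vectors in distinct parts. Thus $\Phi^{\mathrm{ALG}}\to(3+\sqrt2)k/2$. Pairing the first two types and leaving the third alone gives $\Phi\to3k/2$.

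(b) Take a unit vector $u$ and $k$ copies of $\mathbf 1^\perp\subset\mathbb R^k$, all mutually orthogonal. For $j,\ell\in[k]$, let
$$f_{j,\ell}=(1-j\varepsilon)\big((1+\varepsilon)u+\sqrt k\,\hat e^{(j)}_\ell\big),$$
where the superscript indicates the copy. The vectors arrive in order of $j$. By induction, every part receives one vector for each $j$: the earlier values of $j$ contribute equally to all affinities, and two vectors with the same $j$ have positive inner product. Hence $\Phi^{\mathrm{ALG}}\to k^2(2k-1)$. Grouping the vectors by $j$ gives $\Phi\to k^3$. $\square$

Our main result shows that linear dimension is enough to come within $O(1/k)$ of the ratio in (b).

**Theorem 5.** There is an absolute constant $C$ with the following property. For all $r,k\ge2$, there is an instance in $\mathbb R^r$ on which every run with $k$ parts satisfies
$$
\Phi^{\mathrm{ALG}}\ \ge\ \Big(2-\frac C{\min\{r,k\}}\Big)\Phi^* .
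$$

The starting point is the classical adversary for balancing games [8], which presents a vector orthogonal to the current imbalance. Here the vectors must also be sorted, have non-negative inner products, and split into $k$ nearly orthogonal families with nearly equal sums.

We first take $k=m^2$ and arrange the parts in an $m\times m$ grid. The vectors arrive in about $2m$ rounds, with one vector for each part in each round. The greedy partition collects them by cell. The optimal partition collects a row, or a column, from two different rounds.

### 4.1 Three families of vectors

The first family creates almost all of the imbalance, while reusing the same $O(m^2)$ dimensions in every round. It combines two known devices. One is the paraunitary lattice recursion [10], of which the Rudin–Shapiro recursion is a special case. The other is the use of point–line incidences to obtain small inner products, as in [11].

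**Lemma 6.** For $m\ge2$ there are vectors $g_{j,a,x}$, indexed by $j\in[2m]$ and $a,x\in[m]$, in dimension $O(m^2)$, such that for all $a,b,x,y\in[m]$:

1. $\langle g_{j,a,x},g_{j,b,y}\rangle=2m\,([a=b]-\frac1m)([x=y]-\frac1m)$;
2. $\langle g_{j,a,x},\sum_{i<j}g_{i,b,y}\rangle=0$;
3. for $i\ne j$, we have $|\langle g_{j,a,x},g_{i,b,y}\rangle|\le1/3$, and this inner product is zero if $i-j$ is odd.

*Proof.* It suffices to construct the vectors for $j\in[m]$ without the parity condition. Two orthogonal copies can then be interleaved. Fix a prime $q$ with $96m\le q\le192m$.

For a complex number $z$ with $|z|=1$, define unitary matrices by $U_0=\mathrm{Id}$ and
$$
U_j=U_{j-1}\begin{pmatrix}1&0\\0&z\end{pmatrix}\frac1{\sqrt j}\begin{pmatrix}\sqrt{j-1}&-1\\1&\sqrt{j-1}\end{pmatrix}.
$$
Let $\gamma_j=zU_{j-1}e_2$, a unit vector. Then $\sqrt j\,U_je_1=\sqrt{j-1}\,U_{j-1}e_1+\gamma_j$. Hence $\sum_{i<j}\gamma_i=\sqrt{j-1}\,U_{j-1}e_1$, which is orthogonal to $\gamma_j$.

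For $i<j\le m$, the product $\gamma_i^*\gamma_j=e_2^\top U_{i-1}^*U_{j-1}e_2$ is a polynomial in $z$ of degree less than $q$ with no constant term. It therefore sums to zero over the $q$-th roots of unity. Setting $z=\exp(2\pi\mathrm i\sigma/q)$ and identifying $\mathbb C^2$ with $\mathbb R^4$, we obtain unit vectors $\gamma_j(\sigma)$, $\sigma\in\mathbb Z_q$, with
$$
\Big\langle\gamma_j(\sigma),\sum_{i<j}\gamma_i(\sigma)\Big\rangle=0,\qquad\sum_\sigma\langle\gamma_i(\sigma),\gamma_j(\sigma)\rangle=0\quad(i\ne j).\tag{7}
$$

Regard $\varphi_{a,x}=\hat e_a\otimes\hat e_x$ as a function on $\mathbb Z_q^2$ that vanishes outside $[m]^2$. Its $\ell_1$-norm is at most $4$. Define
$$
g_{j,a,x}=\sqrt{\frac{2m}q}\ \bigoplus_{\sigma\in\mathbb Z_q}\ \Big(\sum_{P\in\mathbb Z_q^2}\varphi_{a,x}(P)\,e_{P_2+\sigma P_1}\Big)\otimes\gamma_j(\sigma)\ \in\ \mathbb R^{4q^2}.
$$
Property 2 follows from the first identity in (7). For the other properties, expand
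$$
\langle g_{j,a,x},g_{i,b,y}\rangle=\frac{2m}q\sum_{P,P'}\varphi_{a,x}(P)\,\varphi_{b,y}(P')\,K_{ij}(P,P').
$$
Here $K_{ij}(P,P')$ is the sum of $\langle\gamma_i(\sigma),\gamma_j(\sigma)\rangle$ over those $\sigma$ with $P_2+\sigma P_1=P_2'+\sigma P_1'$. All $\sigma$ qualify if $P=P'$, exactly one qualifies if $P_1\ne P_1'$, and none qualifies otherwise.

For $i=j$, this gives $K_{jj}=q[P=P']+[P_1\ne P_1']$. The second term contributes nothing, because $\varphi_{a,x}$ sums to zero over $P_2$ for each $P_1$. This proves property 1.

For $i\ne j$, we have $K_{ij}(P,P)=0$ by (7), and $|K_{ij}|\le1$ elsewhere. The inner product is then at most $32m/q\le1/3$ in absolute value. $\square$

During a round, the rows that have already been served have a higher affinity than the others. Left uncorrected, this would cost order $1/m$ in the ratio. The second family cancels the difference.

**Lemma 7.** Let $v_a=2\sqrt m\,\hat e_a$ for $a\in[m]$, placed in the first $m$ coordinates of $\mathbb R^{2m}$. There are vectors $h_a\in\mathbb R^{2m}$ of norm $1/3$, and numbers $c_a\in[0,10/9]$, such that
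$$
\langle h_a,v_b\rangle=c_a-[b<a]\,(1+\langle h_a,h_b\rangle)\qquad(a,b\in[m]).\tag{8}
$$

*Proof.* Given $h_1,\dots,h_m\in\mathbb R^m$ of norm at most $1/3$, put
$$\tau_{ab}=[b<a](1+\langle h_a,h_b\rangle)\in[0,10/9],\qquad c_a=\frac1m\sum_b\tau_{ab}.$$
Let $\tilde h_a=(2\sqrt m)^{-1}\sum_b(c_a-\tau_{ab})e_b$. Its squared norm is a quarter of the variance of $(\tau_{ab})_b$, so it is at most $25/324<1/9$.

By Brouwer's theorem, the continuous map $h\mapsto\tilde h$ has a fixed point. This point satisfies (8), because the coordinates of $\tilde h_a$ sum to zero. Finally, use coordinate $m+a$ to raise $\|h_a\|$ to $1/3$. This does not affect (8). $\square$

We will add $h_a$ in one round and subtract it in the next. The subtraction lowers the affinity with the vector's own row by $10/9$. The third family makes up for this in all but a bounded number of rounds.

**Lemma 8.** For $p\ge18$ there are vectors $\rho_1,\dots,\rho_{4p}\in\mathbb R^{3p}$ with the following properties, where congruences are modulo $4$.

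1. We have $\|\rho_j\|^2=8/9$ for $j\equiv1,2$, and $\|\rho_j\|^2=2$ otherwise. The indices $j\equiv1$ are perfectly matched with the indices $j'\equiv2$, so that $\rho_{j'}=-\rho_j$ for each matched pair.
2. If $i\ne j$ are not matched, then $\langle\rho_i,\rho_j\rangle\in[-2/9,1/2]$. If $j\equiv0$ or $j=4p-1$, then $\rho_j$ is orthogonal to all the other vectors.
3. We have $\langle\rho_j,\sum_{i<j}\rho_i\rangle\le\frac{10}9[j\equiv2]$.
4. We have $\|\sum_j\rho_j\|^2\ge8p-77$.

*Proof.* Let $L_i=\{\max(1,i-8),\dots,i\}$ for $i\le p-9$, and let $L_i=\emptyset$ for $p-9<i\le p$. Take $3p$ mutually orthogonal vectors $\omega_i,\zeta_i,\chi_i$, with squared norms $8/9$, $2-|L_i|/18$ and $2$, respectively. Put
$$
\xi_i=\zeta_i-\frac14\sum_{l\in L_i}\omega_l,\qquad(\rho_{4i-3},\rho_{4i-2},\rho_{4i-1},\rho_{4i})=(\omega_i,\,-\omega_{i-9},\,\xi_i,\,\chi_i),
$$
where $i-9$ is read modulo $p$. Properties 1 and 2 follow from $\langle\omega_l,\xi_i\rangle\in\{0,-2/9\}$ and from $\langle\xi_i,\xi_l\rangle=|L_i\cap L_l|/18$ for $i\ne l$.

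For property 3, consider each kind of term.

- The term $\chi_i$ is orthogonal to its predecessors.
- Before the term $\omega_i$, the coefficient of $\omega_i$ in the partial sum is $0$ if $i\le p-9$, and $-1$ otherwise.
- Before the term $-\omega_l$, the coefficient of $\omega_l$ is $0$ if $l>p-9$, and at least $1-9/4$ otherwise. The inner product is at most $\frac54\cdot\frac89=\frac{10}9$.
- Before the term $\xi_i$, each $\omega_l$ with $l\in L_i$ has coefficient $1-(i-l)/4$. With $L=|L_i|\le9$, the inner product is $-\frac29L\big(1-\frac{L-1}8\big)\le0$.

In the full sum, each $\omega_l$ with $l\le p-17$ has coefficient $-9/4$. The squared norm of the sum is therefore at least $\frac92(p-17)+\frac32p+2p\ge8p-77$. $\square$

### 4.2 The grid instance

**Proposition 9.** Let $m\ge40$ be even and $k=m^2$. There is an instance of dimension $O(k)$ that admits a perfectly balanced partition and a run with $\Phi^{\mathrm{ALG}}\ge(2-43/k)\Phi^*$.

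*Proof.* Let $p=m/2-1$, and index the parts by cells $(a,x)\in[m]^2$. We work in the orthogonal direct sum of:

- the span of a unit vector $u$;
- two copies of the space of Lemma 7, containing $v_a,h_a$ and their copies $v'_x,h'_x$;
- two copies of $\mathbb R^m\otimes\mathbb R^{3p}$, the first used with the vectors $\rho_j$ and the second with the vectors $\rho_j'$;
- the space of Lemma 6.

Here $\rho'_j$ is a copy of $\rho_{j-2}$, with indices modulo $4p$. The total dimension is $O(m^2)$.

Put $\Omega_j=\sum_{i<j}\rho_i$ and $\Omega_j'=\sum_{i<j}\rho_i'$. The vectors $\rho_{4p-1}$ and $\rho_{4p}$ are orthogonal to all the others, so Lemma 8(3) gives
$$
D_j:=\langle\rho_j,\Omega_j\rangle-\tfrac{10}9[j\equiv2]\le0,\qquad D_j':=\langle\rho_j',\Omega_j'\rangle-\tfrac{10}9[j\equiv0]\le0 .\tag{9}
$$

For each cell $(a,x)$, the instance contains a *first seed* $2u+v_a$, a *second seed* $2u+v'_x$, and one vector in each *round* $j\in[4p]$:
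$$
f_{j,a,x}=\begin{cases}
u+(-1)^{j-1}h_a+e_a\otimes\rho_j+\hat e_x\otimes\rho_j'+g_{j,a,x},& j\equiv1,2\quad\text{(row rounds)},\\[2pt]
u+(-1)^{j-1}h'_x+\hat e_a\otimes\rho_j+e_x\otimes\rho_j'+g_{j,a,x},& j\equiv3,0\quad\text{(column rounds)}.
\end{cases}
$$
Two row rounds are *partners* if their indices are matched in Lemma 8. Adding $2$ to both indices gives partner column rounds. We carry out the calculations for row rounds. Those for column rounds follow by exchanging rows with columns and primed with unprimed symbols.

*Step 1: the weights are non-negative.* Two seeds have inner product $0$, $4$ or $4m$. By (8), a seed and a round vector have inner product at least $2-10/9$.

Within a row round, Lemmas 6(1) and 8(1) give
$$
\langle f_{j,a,x},f_{j,b,y}\rangle=1+\langle h_a,h_b\rangle+[a=b]\Big(\frac89+2m[x=y]-2\Big)
=\begin{cases}2m[x=y],&a=b,\\1+\langle h_a,h_b\rangle,&a\ne b.\end{cases}\tag{10}
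$$

Between partner row rounds, the $\rho'$-components are orthogonal by Lemma 8(2), and the $g$-components are orthogonal by parity. The inner product is then $1-\langle h_a,h_b\rangle-\frac89[a=b]\ge0$.

Between any other two distinct rounds, each tensor component contributes a number in $[-1/m,1]$ times a number in $[-2/9,1/2]$. The inner product is therefore at least $1-\frac19-\frac29-\frac29-\frac13>0$.

*Step 2: there is a perfectly balanced partition.* The first seeds of a column sum to $2mu$, and so do the second seeds of a row.

Lemma 6(1) implies $\sum_xg_{j,a,x}=0$. Thus row $a$ of a row round $j$ sums to $m(u+(-1)^{j-1}h_a+e_a\otimes\rho_j)$. Together with row $a$ of the partner round, it sums to $2mu$. The same holds for columns in column rounds.

This splits the instance into $2m+2pm=k$ classes, each with sum $2mu$. Hence $\Phi^*=4m^2k$.

*Step 3: assigning every vector to its own cell is a run.* Present the first seeds, then the second seeds, and then the rounds in order. Present a row round row by row, with $a$ increasing if $j$ is odd and decreasing if $j$ is even. Treat column rounds in the same way, column by column. Seeds have squared norm $4m$ and round vectors have squared norm $2m$, so this order is sorted.

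Each first seed enters an empty part. Each second seed has affinity $4$ with its own cell and at least $4$ with every cell.

Now consider the affinity of $f_{j,a,x}$, in a row round, with cell $(b,y)$. Among the components of the seeds and of the earlier rounds:

- the $u$-components contribute $j+3$;
- the $g$-components contribute $0$, by Lemma 6(2);
- the tensor components contribute $[a=b]\langle\rho_j,\Omega_j\rangle+[x=y]\langle\rho'_j,\Omega'_j\rangle+\eta_j$.

Here
$$
\eta_j=-\frac1m\Big(\sum_{i<j,\ i\equiv3,0}\langle\rho_j,\rho_i\rangle+\sum_{i<j}\langle\rho_j',\rho_i'\rangle\Big)
$$
does not depend on $(b,y)$. The two sums have fewer than $4m$ terms in total, each at least $-2/9$. Hence $\eta_j\le8/9$.

It remains to count the earlier $v$- and $h$-components, and the current round. For odd $j$, the earlier $h$-components cancel. By (8) and (10), the remaining contribution is
$$
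\langle h_a,v_b\rangle+[b<a](1+\langle h_a,h_b\rangle)=c_a .
$$
For even $j$, it is
$$
-\langle h_a,v_b+h_b\rangle+[b>a](1+\langle h_a,h_b\rangle)=1-c_a-\tfrac{10}9[a=b].
$$
In both cases, the affinity with cell $(b,y)$ has the form
$$
\Lambda+[a=b]\,D_j+[x=y]\,D_j',\qquad \Lambda\le j+5,\tag{11}
$$
where $\Lambda$ does not depend on $(b,y)$. By (9), the cell $(a,x)$ has minimum affinity.

*Step 4: the value of the run.* Let $\Omega=\sum_j\rho_j$ and $\Omega'=\sum_j\rho'_j$. Each has squared norm at least $8p-77=4m-85$. The $\rho_j$ of the row rounds cancel in pairs, as do the $\rho_j'$ of the column rounds. The final sum in cell $(a,x)$ is therefore
$$
2mu+v_a+v'_x+\hat e_a\otimes\Omega+\hat e_x\otimes\Omega'+\sum_jg_{j,a,x}.
$$
By Lemma 6(1) and 6(2), the last term has squared norm $(2m-4)\cdot2m(1-1/m)^2\ge4(m-2)^2$. The whole sum has squared norm at least
$$
4m^2+8(m-1)+2\Big(1-\frac1m\Big)(4m-85)+4(m-2)^2\ \ge\ 8m^2-170 .
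$$
Dividing by $\Phi^*/k=4m^2$ proves the proposition. $\square$

### 4.3 Arbitrary $k$ and arbitrary tie-breaking

We next remove the restriction that $k$ be a square, and then the reliance on ties.

**Proposition 10.** For every $k\ge1680$ there is an instance of dimension $O(k)$, and a run on it, with $\Phi^{\mathrm{ALG}}\ge(2-O(1/k))\Phi^*$ and with the following properties.

1. The norms are strictly decreasing, positive, and smaller than $\|t\|/k$.
2. The first $k$ vectors have positive pairwise inner products.
3. Each later vector has a unique part of minimum affinity.

*Proof.* Let $m$ be the largest even integer with $m^2+2m\le k$, and put $\nu=k-m^2$. Then $m\ge40$ and $2m\le\nu<6m+8$.

*Step 1: adding $\nu$ spare parts.* Start from the grid instance. Give each spare part a seed $2u+\sqrt{4m-4}\,w$, where $w$ is a new unit direction for each part. Present these seeds directly after the first seeds.

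Split the index set $[\nu(2m-1)]$ into consecutive *windows* of length $2m-2$, the last of which may be shorter. Join two indices if they share a window or differ by $\nu$. This graph has maximum degree at most $2m-1$, so its adjacency matrix $H$ satisfies $(2m-1)\mathrm{Id}-H\succeq0$.

Take vectors with this Gram matrix in $O(m^2)$ new dimensions, and add $u$ to each. The resulting vectors $y_i$ have squared norm $2m$. Two of them have inner product $0$ if their indices are joined, and $1$ otherwise.

Assign $y_i$ to spare part $i\bmod\nu$, and call $\lceil i/\nu\rceil$ its *layer*. Present layers $1,\dots,4$ just before round $1$. For $2\le j\le2m-4$, present layer $j+3$ just before round $j$. The order is still sorted. We check that every assignment is greedy.

- A second seed has affinity $4$ with each spare part.
- A vector of round $j$ has affinity $j+5$ with each spare part. By (9) and (11), its own cell is still a minimizer.
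- A vector of layer $\lambda$, presented just before round $j$, has affinity $\max\{2,\lambda\}\le j+3$ with its own part. It has affinity $j+3$ with each grid cell. Any other spare part holds a seed and at least $\lambda-1$ layer vectors. At most one of these is joined to the new vector, because $\nu\ge2m$. That part therefore has affinity at least $\max\{2,\lambda\}$.

Each spare part ends with squared norm at least
$$4m+2m(2m-1)+2\sum_{\lambda=1}^{2m-1}\lambda=8m^2.$$
Hence $\Phi^{\mathrm{ALG}}\ge(8m^2-170)k$.

For comparison, take the $m^2$ balanced classes of the grid and the first $\nu$ windows. Each has a sum of squared norm at most $4m^2$. This leaves $\nu$ layer vectors and $\nu$ spare seeds. Their squared norms are at most $4m$ and their pairwise inner products are at most $4$, so their sum has norm $O(m)$. Adding all of them to one class gives $\Phi^*\le4m^2k+O(m^2)$.

The ratio is thus $2-O(1/k)$. Also $\|t\|/k\ge\langle u,t\rangle/k\ge2m$, which exceeds every feature norm.

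*Step 2: removing the ties.* In the run above, the first $k$ vectors enter distinct parts. Append $k$ coordinates. Give the first vector of part $\ell$ the entries $\varepsilon(\mathbf 1+e_\ell)$, and give its later vectors the entries $\varepsilon^2(\mathbf 1-e_\ell)$. For small $\varepsilon>0$, the weights stay non-negative, the order stays sorted, and property 2 holds.

For a later vector of part $\ell$, the affinity with part $\ell'$ increases by
$$\varepsilon^3(k-[\ell=\ell'])+O(\varepsilon^4),$$
where the implied constant may depend on the instance. Property 3 follows for small $\varepsilon$.

Finally, multiply the $i$-th vector by $1-i\varepsilon'$, with $\varepsilon'>0$ small enough to preserve all strict inequalities. This gives property 1. By continuity, both perturbations can be chosen to change $\Phi^{\mathrm{ALG}}/\Phi^*$ by less than $1/k$. $\square$

*Proof of Theorem 5.* Let $C_0k$ bound the dimension in Proposition 10, and put $K=\min\{k,\lfloor r/C_0\rfloor\}$. If $K<3362$, then $\min\{r,k\}$ is bounded, and the claim is trivial for large $C$.

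Otherwise, put $c=\lceil k/K\rceil$ and write $k=ck_0+b$ with $0\le b<c$. Then $K/2-1\le k_0\le K$. Take the instance of Proposition 10 for $k_0$ parts, which fits in $\mathbb R^r$. Denote its total by $t_0$ and its values by $\Phi_0^{\mathrm{ALG}}$ and $\Phi_0^*$. Form a new instance from $c$ copies of each of its vectors and $b$ copies of $t_0/k_0$. All weights are non-negative.

In any run, the copies of $t_0/k_0$ come first and occupy $b$ distinct parts. We claim that the other $ck_0$ parts carry $c$ copies of the original run.

Suppose this holds just before the copies of a vector $f$ arrive. The affinity of $f$ with each of the $b$ occupied parts is $\langle f,t_0\rangle/k_0$. This strictly exceeds the average affinity of $f$ in the original run, because $t_0$ includes $f$ itself. So none of these parts is chosen.

By properties 2 and 3, the minimizers are either the empty parts or the $c$ copies of one original part. Placing $f$ in a part strictly raises that part's affinity with $f$. The $c$ copies of $f$ therefore enter distinct minimizers, which proves the claim.

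Consequently, $\Phi^{\mathrm{ALG}}\ge c\,\Phi_0^{\mathrm{ALG}}$. On the other hand,
$$
\Phi^*\le c\,\Phi_0^*+b\,\|t_0\|^2/k_0^2\le c\,(1+1/k_0)\,\Phi_0^* .
$$
The ratio is at least $2-O(1/k_0)=2-O(1/\min\{r,k\})$. $\square$

**Remark 11.** Every instance satisfies $\mathrm{OPT}=\frac12(\|t\|^2-\Phi^*)\le\frac{k-1}2\Phi^*$. On the instances of Theorem 5, it follows that
$$
\mathrm{OPT}-\mathrm{ALG}\ \ge\ \Big(1-\frac C{\min\{r,k\}}\Big)\frac{\mathrm{OPT}}{k-1}.
$$
Thus, for $k\ge r$, restricting to dimension $r$ can remove at most an $O(1/r)$ fraction of the loss in the $(1-1/k)$-approximation guarantee of [1].

## 5. Concluding Remarks

For non-negative weights and $r,k\ge2$, the rank-1 certificate of [1] extends to dimension $r$ with best constant $1/4-\Theta(1/\min\{r,k\})$. The small constant $1/50$ is special to scalar features, since it already fails in the plane. Perfect balance does not restore it in general. The grid instances have a perfectly balanced partition, so their Frieze–Jerrum relaxation is exact by [1], and yet a greedy run has ratio $2-O(1/k)$.

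Two questions remain. The first concerns sharp constants: we have not determined $\alpha(2,k)$ exactly, nor whether $r\,(2-\sup_k\alpha(r,k))$ converges.

The second concerns features that are non-negative in every coordinate. Theorem 3 applies to them, but our main construction uses coordinates of both signs. For a prime power $k$, the instance of Proposition 4(b) with $\varepsilon=0$ is realized by the incidence vectors of the lines in $k$ parallel classes of the affine plane of order $k$. The worst ratio over all $k$ and all runs on features in $\mathbb R^r_+$ therefore lies between $2-O(r^{-1/2})$ and $2-1/(r+3)$. We do not know the correct exponent.
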